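# Explicit Runge–Kutta methods for finite-time distributed cooperative learning: an algebraic–transcendental dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time distributed cooperative learning (DCL) algorithm couples neighboring agents through $\mathrm{sgn}(z)|z|^\beta$, $0<\beta<1$. Its fourth-order Runge–Kutta discretization is repelled from the optimal weight. This paper asks whether any explicit Runge–Kutta method with a constant step converges, and how fast. First, let the method be applied to one link and one weight at a time. For every $\beta$, we construct methods of any classical order that converge on every connected network, for all data and all step sizes. Such a method with an exponential rate exists **if and only if $\beta$ is an algebraic number**. Second, the same dichotomy holds for the synchronous implementation with small steps and regular initial errors, which form a nonempty open cone for almost all local Hessians. Finally, from a nonoptimal start, an explicit method terminates for at most countably many step sizes. All results assume exact arithmetic.

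**Keywords:** Finite-time convergence; Distributed cooperative learning; Runge–Kutta methods; Chattering; Algebraic numbers

## 1. Introduction

The zero-gradient-sum (ZGS) strategy [2] allows a network of agents to train a feedforward neural network with random weights (FNNRW) without exchanging samples [3]. Fractional-power coupling makes consensus and ZGS flows converge in finite time [4,5]. In [1], Song, Chen and Dai built a finite-time DCL algorithm in this way and passed to discrete time by the fourth-order Runge–Kutta method (RK4).

Discretizing such flows is delicate, because they are not Lipschitz at the equilibrium. In [6], it was shown that the explicit Euler method loses the asymptotic stability of homogeneous systems of negative degree, whereas the implicit method keeps it. Convergence has been recovered by implicit schemes in transformed coordinates [7] and by state-dependent steps [8], and chattering can be reduced by modifying the feedback near zero [9]. For signum-based distributed learning, the recent study [10] reports a persistent optimality gap under a constant step and recommends diminishing steps.

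However, these remedies leave the class of schemes used in [1]. To our knowledge, it has not been asked whether a different choice of Runge–Kutta coefficients is enough. We show that it can be, and that the attainable rate depends on the arithmetic of $\beta$.

First, we prove that finite termination is exceptional for every explicit method, and that a transcendental $\beta$ obstructs exponential convergence. Second, we turn an integer polynomial vanishing at $\beta$ into a method that converges exponentially on the scalar equation. For arbitrary $\beta$, the construction gives any polynomial rate. Third, we carry these rates over to networks. The result covers all data and step sizes for a channelwise implementation, and regular data and small steps for the synchronous one. Finally, we give a four-stage and a six-stage example.

The construction combines classical ideas: the stages act as a dither [11], finite differences isolate elementary differentials [12], and positivity comes from a Chebyshev-system argument [13]. The channelwise analysis is the usual one for relaxed cyclic projections.

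Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 contains the main results and a comparison. Examples are given in Section 5, and Section 6 concludes.

**Notations.** $\phi(z)=\mathrm{sgn}(z)|z|^\beta$ acts entrywise, with $0<\beta<1$; $A\asymp B$ means that $A/B$ lies between two positive constants; $\Delta_wG(y)=G(y+w)-G(y)$; $(\beta)_n=\beta(\beta-1)\cdots(\beta-n+1)$; $q_j(T)=1+T+\dots+T^{j-1}$, with $q_0=0$. A sequence converges *exponentially* if it is $O(\rho^k)$ for some $\rho<1$.

## 2. Preliminaries

### 2.1. Networks and FNNRWs

Consider $N\ge2$ agents on a connected undirected graph with edge weights $a_{ij}>0$. Agent $i$ holds a hidden-layer matrix $S_i$ with $l$ columns, a target $Y_i$, and a regularization parameter $K_i>0$. Its Hessian is $H_i=S_i^TS_i+K_iI$, and the optimal weight is
$$W^*=\Big(\sum_iH_i\Big)^{-1}\sum_iS_i^TY_i .$$
Different outputs evolve independently below, so we take one output.

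### 2.2. Explicit Runge–Kutta methods

One step for $\dot x=f(x)$ is
$$X_i=x+h\sum_{j<i}c_{ij}f(X_j),\qquad x^+=x+h\sum_jb_jf(X_j),\tag{1}$$
where the real coefficients do not depend on $x$ or $h$. The *order* is the classical order for smooth $f$. Explicit methods of every order exist [12].

Put $g=-hf$. An *expression* is an element of the smallest real vector space that contains $g(x+w)$ whenever it contains $w$. The steps (1) are exactly the maps $x\mapsto x-w(x)$ with $w$ an expression. For $j>0$, we abbreviate
$$g\{jx+w\}:=j^\beta g(x+w/j).$$
This is an expression, and it equals $g(jx+w)$ when $g$ is homogeneous of degree $\beta$.

### 2.3. Definable sets

A set is *definable* if it is given by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. The graph of $\phi$ is definable.

**Lemma 1** ([14,15]). A definable subset of $\mathbb R$ containing no interval is finite, and a discrete definable set is finite. If a definable set projects onto a set of dimension $d$ with fibers of dimension at most $d'$, its dimension is at most $d+d'$. Projections do not increase dimension, and a definable set of less than full dimension is Lebesgue null.

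## 3. Problem formulation

We take the DCL algorithm of [1] in the form of the finite-time ZGS flow [5] for the FNNRW cost:
$$\dot W_i=\gamma H_i^{-1}\sum_ja_{ij}\,\phi(W_j-W_i),\qquad W_i(0)=H_i^{-1}S_i^TY_i,\qquad\gamma>0.\tag{2}$$
The error $x=(W_i-W^*)_i$ lies in $\mathcal X=\{x:\sum_iH_ix_i=0\}$, which we equip with $\langle x,y\rangle=\sum_ix_i^TH_iy_i$.

A *channel* $e$ consists of an edge $\{i,j\}$ and a coordinate vector $\mathbf e$ of $\mathbb R^l$. Let $n_e\in\mathcal X$ be $(\gamma a_{ij})^{1/(1+\beta)}$ times the vector with blocks $H_i^{-1}\mathbf e$ at $i$, $-H_j^{-1}\mathbf e$ at $j$, and zero elsewhere. Then (2) becomes
$$\dot x=-G(x),\qquad G=\sum_eG_e,\qquad G_e(x)=\phi(\langle n_e,x\rangle)\,n_e.\tag{3}$$
Here $G$ is the gradient of the convex function $\Phi(x)=\frac1{1+\beta}\sum_e|\langle n_e,x\rangle|^{1+\beta}$. By connectivity, the $n_e$ span $\mathcal X$. Hence $\|G(x)\|\asymp\|x\|^\beta$ and $\langle G(x),x\rangle\asymp\|x\|^{1+\beta}$. Solutions are unique forward in time, depend continuously on $x_0$, and vanish in finite time.

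A method (1) can be implemented in two ways, neither of which requires knowledge of $W^*$.

- **Synchronous:** $x_{k+1}$ is one step from $x_k$ with $f=-G$.
- **Channelwise:** $x_{k+1}$ is obtained by taking one step with $f=-G_e$ for each channel, in a fixed order.

By homogeneity, replacing $(x_0,h)$ with $(\lambda x_0,\lambda^{1-\beta}h)$ multiplies every iterate by $\lambda>0$. We can therefore normalize $h$.

**Definition 1.** A *mode* is a vector $\xi\ne0$ with $G(\xi)=\xi$. It is *stable* if $\langle n_e,\xi\rangle\neq0$ for all $e$ and all eigenvalues of $G'(\xi)$ on $\xi^\perp$ exceed $1$. An initial error $x_0\ne0$ is *regular* if the direction of the solution of (3) tends to that of a stable mode at the settling time.

Modes always exist, since a minimizer of $\Phi$ on the unit sphere has a multiple that is a mode. The limiting directions of every nonzero solution are directions of modes [16]. On the line $\mathbb R\xi$, the synchronous iteration is the method applied to the *scalar equation* $\dot x=-\phi(x)$.

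**Remark 1.** For synchronous RK4 and small $x$, the stages satisfy $\|X_i\|\asymp\|x\|^{\beta^{i-1}}$. The last evaluation dominates, so $\|x^+\|\asymp\|x\|^{\beta^4}\gg\|x\|$. Thus RK4 converges only if it lands exactly on $W^*$.

The problem is to determine which rates other coefficients can achieve.

## 4. Main results

### 4.1. Limits of explicit methods

**Lemma 2.** Let $\beta$ be transcendental, and let $R$ be the step of any method (1) for the scalar equation. As $x\to0$, either $R(x)/x\to1$ or $|R(x)/x|\to\infty$.

**Proof.** Take $h=1$, $x>0$ and $\tau=x^{\beta-1}\to\infty$. Let $\Lambda$ be the set of values $P(\beta)$, where $P$ is an integer polynomial with positive leading coefficient. Transcendence gives $0\notin\Lambda$.

We claim that, for every expression $w$, the quotient $w/x$ has an asymptotic expansion in powers $\tau^\sigma$ with $\sigma\in\Lambda$, having finitely many terms above each level. This property is preserved by linear combinations. Suppose it holds for $w$, and write
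$$\phi(x+w)/x=\tau\,\phi(1+w/x).$$
Since $0\notin\Lambda$, the term $1$ is not cancelled. So $1+w/x$ has a leading term $c\tau^\sigma$ with $c\ne0$ and $\sigma\in\Lambda\cup\{0\}$. The binomial series gives an expansion of $\tau\phi(1+w/x)$ with exponents
$$1+(\beta-n)\sigma+\sigma_1+\dots+\sigma_n,\qquad n\ge0,\quad\sigma_i\in\Lambda\cup\{0\},\quad\sigma_i<\sigma .$$
The differences $\sigma-\sigma_i$ are bounded away from zero, so there are finitely many terms above each level. Each exponent is the value at $\beta$ of $1+(T-n)P+\sum_iP_i$, where each of $P,P_i$ is zero or has positive leading coefficient. Hence it lies in $\Lambda$, proving the claim.

Finally, $R(x)/x=1-w/x$, and the expansion of $w/x$ has no constant term. Therefore $w/x$ tends to $0$ or to $\pm\infty$. The case $x<0$ follows by oddness. ∎

**Theorem 1.** Fix any network, any data with $x_0\ne0$, and any method (1).

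(i) In either implementation, there are at most countably many $h>0$ for which some $x_k$ is zero.

(ii) Let $\beta$ be transcendental. Assume that the implementation is channelwise, or that it is synchronous and $x_0$ is a multiple of a mode. If $x_k\to0$ without reaching zero, then $\|x_{k+1}\|/\|x_k\|\to1$. In particular, exponential convergence occurs for at most countably many $h$.

**Proof.** (i) By scaling, take $h=1$ and the initial error $\lambda x_0$, $\lambda>0$. For fixed $k$,
$$x_k=\lambda x_0-\sum_j\phi(z_j(\lambda))\,v_j,$$
where the $v_j$ are fixed vectors and each $z_j$ is a linear combination of $\lambda$ and the $\phi(z_i)$, $i<j$. Suppose that $x_k=0$ on an interval. Shrink it so that each $z_j$ is identically zero or has no zero there, and fix $\lambda_0$ inside it.

By induction on $j$, the functions $\phi(z_j)$ extend holomorphically to a domain that is star-shaped about $\lambda_0$ and contains all but countably many rays from $\lambda_0$. Indeed, a nonzero holomorphic $z_j$ has countably many zeros. Deleting the radial half-lines that start at these zeros leaves a star-shaped domain on which the branch $\pm(\pm z_j)^\beta$ is defined.

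This branch has modulus $|z_j|^\beta$, so all the extensions are $O(|\lambda|^\beta)$ at infinity. The identity $\lambda x_0=\sum_j\phi(z_j)v_j$ persists along a ray, which is impossible. By Lemma 1, $x_k$ vanishes for only finitely many $\lambda$. Take the union over $k$.

(ii) On a modal line, the assertion follows from Lemma 2. A channel step leaves $n_e^\perp$ unchanged and acts on $\langle n_e,x\rangle$ as the scalar method with step $h\|n_e\|^2$. In the first case of Lemma 2, it multiplies $\|x\|$ by $1+o(1)$. In the second case, it cannot decrease $\|x\|$ near zero, so convergence without reaching zero is impossible. ∎

### 4.2. Design of the methods

The design has two parts. The first approximates the vector field for small $h$ but is negligible near the equilibrium.

**Lemma 3.** For integers $p,m\ge1$, there is an expression $V$ with the following properties.

(a) $V=g+O(h^{p+1})$ for smooth $f$.

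(b) For $g=\phi$, $V(x)>0$ when $x>0$.

(c) For $g=G$, the maps $x\mapsto V(rx)$ are $O(r^{\beta^2+m(1-\beta)})$ in $C^1$ near any stable mode, as $r\downarrow0$.

**Proof.** Set $V=\sum_{j=1}^{p+m}d_j\,g\{jx+g(x)\}$, where
$$\sum_jd_jj^\beta=1,\qquad\sum_jd_jj^{\beta-i}=0\ \ (0<i<p),\qquad\sum_jd_jj^i=0\ \ (0\le i<m).$$
This generalized Vandermonde system has distinct exponents, so it is solvable. Taylor expansion of $g(x+g(x)/j)$ gives (a). Taylor expansion of $G(G(x)+jx)$ about $G(x)$, with integral remainder of order $m$, gives (c).

For (b), write $V(x)=x^\beta\psi(x^{\beta-1})$ with $\psi(s)=\sum_jd_j(j+s)^\beta$. Then $\psi(0)=1$ and $\psi(\infty)=0$. With $y=1/(1+s)$,
$$\psi'(s)=\beta(1+s)^{\beta-1}\chi(y),\qquad\chi(y)=\sum_jd_j\big(1+(j-1)y\big)^{\beta-1}.$$
The conditions on $d_j$ give $\chi$ a zero of order at least $m$ at $0$ and at least $p-1$ at $1$.

A nontrivial combination of $n$ functions $(1+t_jy)^{-\mu}$, with $\mu>0$ and distinct $t_j\ge0$, has at most $n-1$ zeros on $[0,\infty)$, counted with multiplicity. To see this, divide by the last function and differentiate. Up to a positive factor, the result is a combination of $n-1$ such functions with $\mu+1$ in place of $\mu$, so Rolle's theorem and induction apply.

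Thus $\chi$ has no zero in $(0,1)$. Hence $\psi$ is monotone, and therefore positive. ∎

The second part controls the behavior near the equilibrium. Fix a stable mode $\xi$ and put $\Sigma=G'(\xi)/\beta$, so that $\Sigma\xi=\xi$. The scalar equation is the case $G=\phi$, $\xi=1$.

**Definition 2.** Let $\kappa$ be a real polynomial and $\pi(s)=1+(\beta s-1)\kappa(s)$. A map $w$ has *symbol* $\kappa$ and *constant* $c\ne0$ if, as $r\downarrow0$, the maps $r^{-\pi(1)}w(r\,\cdot)$ converge in $C^1$ near $\xi$ to a map $\hat w$ with
$$\hat w(\xi)=c\,\xi,\qquad\hat w'(\xi)=c\,\pi(\Sigma).$$

The degree of $w$ is thus $1-(1-\beta)\kappa(1)$. The map $x$ has symbol $0$ and constant $1$. Adding a term of higher degree changes neither the symbol nor the constant.

**Lemma 4.** Let $y$ have symbol $\kappa_y$ and constant $1$. Let $w_1,\dots,w_n$, $n\ge0$, have symbols $\kappa_i$ and constants $c_i$, with $\kappa_i(1)<\kappa_y(1)$. Then $\Delta_{w_1}\cdots\Delta_{w_n}G(y)$ has constant $(\beta)_n\prod_ic_i$ and symbol
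$$\kappa(s)=1+s\Big[(\beta-n)\kappa_y(s)+\sum_i\kappa_i(s)\Big].\tag{4}$$

**Proof.** Each $w_i$ has higher degree than $y$. Hence, near the ray through $\xi$ and for small $x$, the difference equals
$$\int_{[0,1]^n}G^{(n)}\Big(y+\sum_it_iw_i\Big)[w_1,\dots,w_n]\,dt .$$
After rescaling, it converges in $C^1$ to $G^{(n)}(\hat y)[\hat w_1,\dots,\hat w_n]$. Differentiating $G'(\lambda\xi)=\beta\lambda^{\beta-1}\Sigma$ in $\lambda$ gives
$$G^{(j)}(\xi)[\xi,\dots,\xi,\cdot\,]=(\beta)_j\Sigma,\qquad j\ge1.$$
The product rule now yields the stated constant and $\pi=s[(\beta-n)\pi_y+\sum_i\pi_i]$, which is equivalent to (4). ∎

**Lemma 5.** Let $p\ge1$, and let $P$ be an integer polynomial of degree $d\ge1$ with positive leading coefficient and $P(\beta)\le0$. There is an expression $U$, depending only on $\beta,p,P$, such that $U=O(h^{p+1})$ for smooth $f$ and the following holds. For $g=G$, at every stable mode, $U$ has constant $1$ and a symbol satisfying
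$$\kappa(1)=P(\beta),\qquad\kappa(s)>0\quad(s\ge1/\beta).$$

**Proof.** Define $y_0=x$ and $y_{j+1}=x+g(y_j)$. By Lemma 4, $y_j$ has constant $1$ and symbol $q_j(\beta s)$. For a large integer $n$, start with
$$w=\sum_{j=0}^n(-1)^{n-j}\binom nj\,g\{y_d+jx\}.$$
For $g=G$, this is $\Delta_x^nG(y_d)$. Its symbol is $1-(n-\beta)s\,q_d(\beta s)$, whose value at $1$ is $\beta^d-(n-1)q_d(\beta)$.

Consider the operation $D_jw=g(y_j+w)-g(y_j)$. If $\kappa(1)<0$, Lemma 4 shows that it transforms the symbol by
$$\kappa(s)\mapsto1+s\big[\kappa(s)-(1-\beta)q_j(\beta s)\big].\tag{5}$$
In particular, **$D_j$ adds exactly $\beta^j$ to $\kappa(1)$**. For large $n$,
$$P(T)-T^d+(n-1)q_d(T)=\sum_{j=0}^dk_jT^j$$
has nonnegative integer coefficients. Apply each $D_j$ exactly $k_j$ times. Before every application, $\kappa(1)<P(\beta)\le0$, and at the end $\kappa(1)=P(\beta)$. The number of applications, $L=\sum_jk_j$, tends to infinity with $n$. For smooth $f$, each application gains a factor $h$, so the result is $O(h^{L+1})$.

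Now let $s\ge1/\beta$. The initial symbol is at most $2-n$, so initially $\kappa(s)+\frac1{s-1}\le-1$ when $n\ge3+\beta/(1-\beta)$. By (5), each application replaces this quantity with at most $s$ times itself. Thus the final symbol satisfies $\kappa(s)\le-s^L$.

The constants in Lemma 4 do not depend on the network, so we may normalize the result to have constant $1$. Construct one such expression $U_1$ with $L_1\ge p$ and symbol $\kappa_1$. Construct a second, $U_2$, with $L_2\ge p$ so large that $s^{L_2}>2|\kappa_1(s)|$ for all $s\ge1/\beta$. Then $U=2U_1-U_2$ has constant $1$ and symbol $2\kappa_1-\kappa_2$, as required. ∎

We now assemble the method. Set
$$\alpha=1-(1-\beta)P(\beta)\ge1,\qquad u=V+\varepsilon U,$$
where $m$ in Lemma 3 satisfies $\beta^2+m(1-\beta)>\alpha$. Take any explicit method $(\bar c_{ij},\bar b_j)$ of order $p$ and a constant $\delta>0$. Form $u$ with $g=-(h/\delta)f$, and define
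$$X_i=x-\delta\sum_{j<i}\bar c_{ij}\,u(X_j),\qquad x^+=x-\delta\sum_j\bar b_j\,u(X_j).\tag{6}$$
This is a method of the form (1). It has order $p$ because $-\delta u=hf+O(h^{p+1})$.

We normalize $h=\delta$, so that $g=G$. Since the weights of $u$ sum to one, induction over its stages gives
$$r^{-\beta}u(r\,\cdot)\to G\quad\text{in }C^1\text{ near any stable mode, as }r\to\infty.\tag{7}$$

**Lemma 6.** There are $\varepsilon,\delta_0>0$, independent of the network, such that the following holds for $0<\delta\le\delta_0$. On the scalar equation, the step $R$ of (6) satisfies $0<R(x)<x$ for all $x>0$, and $x-R(x)\asymp x^\alpha$ on every interval $(0,B]$.

**Proof.** Near zero, $U\sim x^\alpha$ and $V=o(x^\alpha)$. Away from zero, $|U|/V$ is bounded, because $V$ is positive and continuous, $V\sim x^\beta$ at infinity, and $U=O(x^\beta)$ there. Fix $\varepsilon$ so small that $u>0$ on $(0,\infty)$.

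We have $u\sim\varepsilon x^\alpha$ at zero and $u\sim x^\beta$ at infinity. Consequently, $u(x)/x$ is bounded, and $u(\lambda x)/u(x)\to1$ uniformly in $x$ as $\lambda\to1$. The stages therefore satisfy $X_j=x(1+O(\delta))$ uniformly. Since $\sum_j\bar b_j=1$, for small $\delta$ we obtain
$$\tfrac12\delta u(x)\le x-R(x)\le2\delta u(x)<x.\qquad∎$$

Two choices of $P$ will be used.

- If $\beta$ is algebraic, take an integer polynomial with positive leading coefficient that vanishes at $\beta$. Then $\alpha=1$.
- For any $\beta$, take $P=T^d-T^{d-1}$. Then $\alpha=1+(1-\beta)^2\beta^{d-1}$, which decreases to $1$ as $d\to\infty$.

### 4.3. Convergence of the channelwise algorithm

**Theorem 2.** Let $p\ge1$.

(i) For every $\beta\in(0,1)$ and $\nu>0$, there is an explicit Runge–Kutta method of order $p$, depending only on $\beta,p,\nu$, whose channelwise iterates satisfy $\|x_k\|=O(k^{-\nu})$ for every connected network, all data and every $h>0$.

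(ii) There is an explicit Runge–Kutta method of order $p$ whose channelwise iterates converge exponentially for every connected network, all data and every $h>0$ if and only if $\beta$ is algebraic.

**Proof.** Use (6), and let $Q_e$ be the orthogonal projection onto $\mathbb Rn_e$. By Lemma 6, oddness and scaling, a channel step has the form $x^+=x-\theta Q_ex$ with $0\le\theta<1$. Thus the norm never increases. On the ball of radius $\|x_0\|$, we also have $\theta\ge c\|Q_ex\|^{\alpha-1}$ whenever $Q_ex\ne0$, for some $c>0$. Hence
$$\|x\|^2-\|x^+\|^2=\theta(2-\theta)\|Q_ex\|^2\ge c\|Q_ex\|^{\alpha+1}.$$

Let $E$ be the number of channels, and let $\sigma$ be the largest value of $\|Q_ex\|$ at the steps of the sweep starting from $x_k$. The state moves by at most $E\sigma$ during the sweep, so $\|Q_ex_k\|\le(E+1)\sigma$ for every $e$. Since the $n_e$ span $\mathcal X$, $\sigma$ is at least a constant times $\|x_k\|$. Therefore
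$$\|x_{k+1}\|^2\le\|x_k\|^2-c'\|x_k\|^{\alpha+1}.$$
This gives exponential convergence for $\alpha=1$ and $\|x_k\|=O(k^{-1/(\alpha-1)})$ for $\alpha>1$. The two choices of $P$ prove (i) and the sufficiency in (ii). Necessity follows from Theorem 1. ∎

### 4.4. Convergence of the synchronous algorithm

We first check that Definition 1 is not vacuous.

**Lemma 7.** For every graph and Lebesgue-almost every tuple of positive definite Hessians $H=(H_i)$, a stable mode exists.

**Proof.** Modes are the nonzero solutions in $\mathbb R^{Nl}$ of
$$\Gamma_i(x):=\gamma\sum_ja_{ij}\phi(x_i-x_j)=H_ix_i,\qquad i=1,\dots,N.\tag{8}$$
Indeed, summing these equations gives $x\in\mathcal X$. If $x$ has $b$ nonzero blocks, (8) imposes $bl$ independent linear conditions on $H$.

Call a solution bad if it has a zero block or a vanishing channel. The bad solutions with a given set of $b$ nonzero blocks, taken over all $H$, have dimension less than $bl$. For $b=N$, this holds because a channel vanishes. For $b<N$, some zero block $i$ has a nonzero neighbor $j$, and $\Gamma_i(x)=0$ determines $x_j$ from the other blocks. By Lemma 1, almost no $H$ admits a bad solution.

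Where no block or channel vanishes, $(x,H)\mapsto(\Gamma_i(x)-H_ix_i)_i$ is a smooth submersion. Sard's theorem then shows that, for almost every $H$, no mode has $1$ as an eigenvalue of $G'(\xi)$. A mode that minimizes $\Phi$ on its sphere satisfies $G'(\xi)\succeq I$ on $\xi^\perp$ by the second-order condition. It is therefore stable. ∎

**Theorem 3.** Let $p\ge1$, and fix a network and Hessians admitting a stable mode.

(i) The regular initial errors form a nonempty open cone.

(ii) For every $\beta$ and $\nu>0$, the method of Theorem 2(i), implemented synchronously, satisfies $\|x_k\|=O(k^{-\nu})$ for each regular $x_0$ and all $0<h<h_0(x_0)$.

(iii) There is an explicit Runge–Kutta method of order $p$ whose synchronous iterates converge exponentially for each regular $x_0$ and all sufficiently small $h$ if and only if $\beta$ is algebraic. This method may depend on the network and the Hessians.

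**Proof.** Fix a stable mode $\xi$. Write $x=r\xi+z$ with $r>0$ and $z\perp\xi$, and let $\eta=\|z\|/r$.

*Step 1: expansions.* The map $u$ preserves $\mathbb R\xi$. Hence $C^1$ convergence and the mean value theorem give
$$u(x)=c\,r^{a}(1+o(1))\,\xi+c\,r^{a-1}\big(\Pi z+o(\|z\|)\big),\tag{9}$$
where the second term lies in $\xi^\perp$, in each of two regimes:

- as $\eta\to0$ and $r\to0$, with $(a,c,\Pi)=(\alpha,\varepsilon,\pi(\Sigma))$, by Lemmas 3 and 5;
- as $\eta\to0$ and $r\to\infty$, with $(a,c,\Pi)=(\beta,1,G'(\xi))$, by (7).

The eigenvalues of $\Sigma$ on $\xi^\perp$ exceed $1/\beta$, and there $\pi(s)=1+(\beta s-1)\kappa(s)>1$. So in both regimes $\Pi$ is self-adjoint, and $\Pi\succeq(1+\mu)I$ on $\xi^\perp$ for some $\mu>0$.

*Step 2: the flow.* By homogeneity, $G$ itself satisfies the second form of (9) for all $r$, as $\eta\to0$. Thus $\eta/r^{\mu/2}$ is nonincreasing along (3) in a thin cone around $\xi$, and all points of that cone are regular. An initial error is regular exactly when its solution enters the interior of such a cone around some stable mode. Continuous dependence and homogeneity give (i).

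*Step 3: one step of the method.* Put $\theta=c\delta r^{a-1}$. For small $\theta$, the stages of (6) have coordinates $r(1+O(\theta))$ and $z+O(\theta\|z\|)$. By (9),
$$r^+=r\big(1-\theta+o(\theta)\big),\qquad z^+=z-\theta\Pi z+o(\theta\|z\|),$$
in either regime as $\theta\to0$. Consequently,
$$\eta^+\le\eta,\qquad0<r^+\le(1-\theta/2)\,r\tag{10}$$
whenever $\eta\le\eta_0$ and $r\notin(r_0,r_1)$, for suitable $\eta_0>0$ and $0<r_0<r_1$.

The smallness of $\theta$ is automatic as $r\to\infty$, and also as $r\to0$ when $\alpha>1$. When $\alpha=1$, we have $\theta=\varepsilon\delta$ near zero, and we choose $\delta$ small. Stable modes are isolated because $G'(\xi)-I$ is invertible. By Lemma 1 there are finitely many, so one $\delta$ serves for all of them.

*Step 4: an attracted cone.* By (10), the set $C=\{0<r\le r_0,\ \eta\le\eta_0\}$ is forward invariant. Orbits in $C$ converge exponentially if $\alpha=1$, and as $O(k^{-1/(\alpha-1)})$ otherwise.

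By Lemma 6, each point of the segment $[r_0,r_1]\xi$ eventually enters the interior of $C$. By continuity and compactness, so does every point with $r_0\le r\le r_1$ and $\eta\le\eta_1$, for some $\eta_1\in(0,\eta_0]$. By (10), an orbit with $r>r_1$ and $\eta\le\eta_1$ reaches $r\le r_1$ without increasing $\eta$. Hence the whole cone $\{r>0,\ \eta\le\eta_1\}$ is attracted at the stated rate. By scaling, the same cone works for every $h$.

*Step 5: conclusion.* If $x_0$ is regular, its solution lies in the interior of one of these cones at some time before settling. The method has the form $x^+=x-h(G(x)+o(1))$, uniformly on bounded sets as $h\to0$. By the Arzelà–Ascoli theorem and forward uniqueness, its interpolated iterates converge to the solution on bounded time intervals. They therefore enter the cone for all small $h$.

This proves (ii) and the sufficiency in (iii). A stable mode is itself regular, so necessity follows from Theorem 1. ∎

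### 4.5. Comparative analysis

By Remark 1 and Theorem 1, the RK4 scheme fails to converge for all but countably many $h$, on every network, unless $x_0=0$. The schemes above keep its format and converge exactly under the hypotheses of Theorems 2 and 3. Unlike [7–10], they use no implicit equation, variable step or modified coupling. Applied to the scalar equation, Theorem 2 shows that the instability known for the explicit Euler method [6] is not shared by all explicit methods.

**Remark 2.** We do not claim a practical advantage over those alternatives. The methods rely on cancellation, so they are sensitive to rounding, and they can have many stages. Also, $p$ is the order of the coefficients in (1); the channelwise splitting has its own error.

## 5. Examples

Both examples have order at least one. The estimates are for $g=\phi$ and $x>0$.

**Example 1 (four stages, any $\beta$).** Let $\omega=2^{1+\beta}-1-3^\beta$ and
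$$w=2g\{2x+6g(x)\}-g\{x+6g(x)\}-g\{3x+6g(x)\}.$$
The step $R=x-w/\omega$ reads
$$x^+=x+\frac h\omega\Big[2^{1+\beta}f\big(x-3hf(x)\big)-f\big(x-6hf(x)\big)-3^\beta f\big(x-2hf(x)\big)\Big].$$
Since $w$ is minus a second difference of $\phi$,
$$0<w\le\beta(1-\beta)\,x^2(x+6x^\beta)^{\beta-2}\le\beta(1-\beta)\,x/6 .$$
The last step uses $(x+6x^\beta)^{2-\beta}\ge x^{1-\beta}\cdot6x^\beta$. Jensen's inequality gives $\omega\ge\beta(1-\beta)2^{\beta-2}$, so $x/3<R(x)<x$. Near zero, $w\asymp x^{1+(1-\beta)^2}$. The proof of Theorem 2 therefore gives the channelwise rate $O(k^{-1/(1-\beta)^2})$ for every $h$, with as many stages as RK4.

**Example 2 (six stages, $\beta=1/2$).** With the same $w$ and $y=x+g(x)$, set
$$R(x)=x-\frac w\omega-48\sqrt6\,\big[g(y+w)-g(y)\big].$$
Here $w\le x^{5/4}/(24\sqrt6)$, and the bracket is positive and at most $w/(2x^{1/4})$. Both bounds are asymptotic equalities at zero. Hence
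$$-\tfrac23x<R(x)<x,\qquad R(x)=o(x)\quad(x\to0).$$
This method converges superlinearly on the scalar equation from every initial value and for every $h$. In the proof of Theorem 2, $\theta$ now lies in $(0,5/3)$ and is bounded away from zero on bounded sets. So the channelwise iterates converge exponentially on every connected network.

## 6. Conclusion

Explicit constant-step Runge–Kutta methods can reach the optimal weight of the finite-time DCL flow in the limit, and the algebraicity of $\beta$ decides whether they can do so exponentially. This holds for all data and step sizes in the channelwise implementation, and for regular data and small steps in the synchronous one. We have not determined whether regular initial errors have full measure for generic Hessians, nor whether a synchronous method of order at least one can converge for all data on a general network.
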